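# Strategic Curtailment at a Fixed Number of Buses: Grid Search Has the Optimal Exponent under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator of renewable generation can sometimes raise its revenue by withholding output. We determine how hard it is to find this revenue in a meshed DC network. For an aggregator at a fixed number $k$ of buses with bounded prices, a grid search with $O(\epsilon^{-k})$ convex programs attains normalized error $\epsilon$. We prove that the exponent $k$ cannot be lowered unless the Strong Exponential Time Hypothesis (SETH) fails. For one bus, this holds even on cactus networks with identical lines, identical redispatch limits and six offer prices. On the same networks, deciding whether any curtailment is profitable is strongly NP-hard. Hence the polynomial-time exact single-bus algorithm claimed by Azizan Ruhi, Dvijotham, Chen and Wierman does not exist unless P = NP.

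**Index Terms.** Aggregators, strategic curtailment, locational marginal price (LMP), fine-grained complexity.

## I. Introduction

A system operator cannot easily tell whether a fleet of rooftop panels is producing all it could. The aggregator that controls the fleet may therefore hold back some output in order to sell the rest at a higher price. To judge this risk, a market monitor needs to compute how much the aggregator can gain.

Azizan Ruhi, Dvijotham, Chen and Wierman [1] formulated this question as a bilevel program and gave two algorithms. One treats radial networks with any number of aggregator buses. It allows errors of $\epsilon$ in the objective and the constraints, and its running time grows as $\epsilon^{-9}$. The other treats a single aggregator bus in an arbitrary network with $t$ lines. It visits the jumps of the price in order, and is stated to find the exact optimum in time $O(t^{3.373})$ [1, Theorem 3].

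These results suggest that loops in the network are harmless as long as the aggregator occupies few buses. We show that they are not, even for one bus, and we identify the best dependence on accuracy that remains possible.

### A. Summary of Contributions

First, we show that simple networks can imitate very large markets (Section III). We call an instance *uniform* if, among other conditions, its network is a cactus, its lines are identical, and its offers come from a list of six. A uniform instance of polynomial size can present one bus with a supply curve that encodes a Boolean formula in exponentially many steps.

Second, we settle the single-bus problem (Theorem 1). Deciding whether curtailment can be profitable is NP-hard on uniform instances. Under SETH, estimating the profit on these instances to normalized error $\epsilon$ cannot be done in time $\epsilon^{-(1-\delta)}\mathrm{poly}(n)$ for any $\delta>0$, where $n$ is the number of buses. Unconditionally, the price can jump $2^{\Omega(\sqrt n)}$ times, so the algorithm of [1, Theorem 3] does not have the stated running time. Section V isolates the step of its proof that fails.

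Third, for every fixed number $k$ of aggregator buses, we show that the optimal exponent of $1/\epsilon$ on arbitrary networks is exactly $k$ under SETH (Proposition 1 and Theorem 2). For $k\ge2$ the hard instances are not uniform.

### B. Related Work

*Price sensitivity in power networks.* Li and Bo [2] trace the successive load levels at which LMPs change. Anderson, Zhou and Low [3] study the worst-case sensitivity of the dispatch to a load. Brandenberg and Stursberg [4] identify cacti as the topologies on which a spanning-tree description of extreme DC flows is always valid. Our single-bus bounds hold within this well-behaved class.

*Parametric linear programs.* Exponentially many breakpoints have been known since Zadeh [5] and Murty [6]; see also [7]. Disser and Skutella [8] hide an NP-hard problem along such a parametric path. Doubling a curve by reflecting it is an idea we take from extended formulations [9], [10]. Our task is to carry it out using only Kirchhoff's laws and a fixed set of data.

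*Bilevel programs with one leader variable.* The closest result is that of Sugishita and Carvalho [11]. They prove NP-completeness of bilevel linear programming with one upper-level variable, obtained independently in [12], and of a corresponding pricing problem. They also use repeated halving to avoid large constants, as we do. Their follower solves a general linear program, and bare NP-hardness on unrestricted networks could plausibly be derived from their work. To our knowledge, neither hardness on cacti with fixed data nor a tight dependence on accuracy was known.

*Monopoly pricing.* Hiding a bump in a flat revenue curve is a standard device in lower bounds for learning prices [13]. Pricing against a succinctly described distribution is shown to be hard in [14]. In our setting the algorithm sees the entire network, so the network itself has to compute the position of the bump.

## II. System Model

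We use the model of [1], with rational data. A connected network has $n$ buses, generation $p$, load $d$ and offers $c$. The matrix $B$ maps line flows $f$ to net injections. The equations $Hf=0$, one for each independent cycle, say that reactance times flow sums to zero around the cycle. The aggregator owns generation $p^a_i$ at $k$ buses and curtails $0\le\alpha_i\le p_i^a$ there. Elsewhere $\alpha_i=0$.

### A. Market Clearing

Write $\Delta p=Bf-p+\alpha+d$. Up to a term independent of $f$, the operator solves
$$
V(\alpha)=\min_f\big\{c^T\Delta p:\ \underline{\Delta p}\le\Delta p\le\overline{\Delta p},\ \ \underline f\le f\le\overline f,\ \ Hf=0\big\}. \tag{1}
$$
We call $[\underline{\Delta p}_i,\overline{\Delta p}_i]$ the *band* of bus $i$. The LMP is $\lambda_i=c_i+\lambda_i^+-\lambda_i^-$, where $\lambda_i^\pm$ are the multipliers of the band.

Regard $V$ as a function of the $k$ curtailments. It is convex and piecewise linear. By duality, the possible LMP vectors at the aggregator's buses form the subdifferential $\partial V(\alpha)$. We assume that (1) is feasible in a neighborhood of the box $0\le\alpha\le p^a$, and that $\partial V(0)$ is a single point $\lambda(0)$.

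### B. The Aggregator's Problem

An *outcome* is a pair $(\alpha,\lambda)$ with $0\le\alpha\le p^a$ and $\lambda\in\partial V(\alpha)$. Its curtailment profit is
$$
\gamma=\lambda^T(p^a-\alpha)-\lambda(0)^Tp^a .
$$
The program of [1] asks for the maximum $\gamma^*$ over all outcomes. As in the approximation analysis there, a price bound is given: $|\lambda_i|\le\Lambda$ in every outcome.

**Definition 1.** An **$\epsilon$-estimate** is a number within $\epsilon\Lambda\sum_ip_i^a$ of $\gamma^*$.

Our hard instances have $\lambda_i(0)=32$ and $\Lambda=33$. For them, $\epsilon$ is essentially the error as a fraction of the uncurtailed revenue.

**Definition 2.** An instance is **uniform** if the following hold.

1. The network is a cactus, meaning that each line lies on at most one cycle. All lines have the same reactance and limits $\pm1$ MW.
2. Every bus has the band $[-2,0.1]$ MW, quoted in [1] as common practice, and an offer in $\{24,32,33,40,41,48\}$ dollars per MWh.
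3. We have $p-d=Bf^0$ for a base flow $f^0$ that satisfies $Hf^0=0$, respects the line limits, and consists of multiples of 10 kW.
4. The aggregator owns 10 kW at one bus.
5. Program (1) has a unique optimal primal-dual pair at every $\alpha\in[0,p^a]$ where the aggregator's LMP does not jump.

The last condition is the uniqueness assumption of [1], which cannot hold at a jump. A uniform instance is specified by its graph and a bounded number of bits per bus and line. From now on the unit of power is 10 kW, so that $p^a=1$.

SETH [15] implies that for no $\delta>0$ can satisfiability of CNF formulas with $v$ variables and $q$ clauses be decided in time $2^{(1-\delta)v}\mathrm{poly}(v,q)$. We use only this consequence.

## III. The Supply Curve Facing the Aggregator

Consider one bus with $p^a=1$ and $\lambda(0)=32$. Write its price as $\lambda=32(1+ux)$, where $u>0$ is small and $0\le x\le1$. Then
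$$
\gamma=32(1+ux)\big(s_0(x)-\alpha\big),\qquad s_0(x)=\frac{ux}{1+ux}. \tag{2}
$$
Thus $s_0$ is the break-even curve. Curtailment pays exactly when the rest of the network supplies less than $s_0(x)$ at some price.

A *cube* is a subset of $[0,1)$ obtained by prescribing finitely many binary digits. It is given as a string over $\{0,1,*\}$. A *staircase* is a nondecreasing step function that takes, at each jump, the whole interval between its one-sided limits. An inequality for a staircase applies to all of its values.

The following lemma, proven in Appendix A, lets us prescribe the deviation of the supply from $s_0$.

**Lemma 1.** *Fix an integer $D\ge1$. Let $L\ge1$ be an integer, and let $\xi=\sum_ia_i\mathbf 1_{Q_i}$, where the $Q_i$ are cubes and the $a_i$ are dyadic rationals with $\sum_i|a_i|\le1/2$. Put*
$$
u=2^{-5-\lceil L/D\rceil},\qquad \tau=2^{1-L}u .
$$
*In time polynomial in $L$ and the length of $\xi$, one can construct a uniform instance with the following property. There is a staircase $s$ on $[0,1]$ with $s(0)=2\tau$, $s(1)<1$ and*
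$$
0\le s(x)-s_0(x)-u\int_0^x\xi\le4\tau , \tag{3}
$$
*such that, for $-2\tau<\alpha<2$, the pairs with $\lambda\in\partial V(\alpha)$ are exactly these:*

- *$\lambda=32$ and $\alpha\le s(0)$;*
- *$\lambda=32(1+ux)$ and $\alpha\in s(x)$, for some $x\in[0,1]$;*
- *$\lambda=32(1+u)$ and $\alpha\ge s(1)$.*

Informally, a five-line loop with two congested lines can act as a lever that halves quantities and doubles prices, or the reverse. Chains of levers manufacture precise numbers from fixed data. The same loop can also act as a mirror, which extends a supply curve by its reflection. After $m$ mirrors, the network behaves like $2^m$ generators whose offers range over a cube. Connecting such networks to one bus adds their supplies, and polynomially many cubes suffice to express both $\xi$ and a Taylor polynomial of $s_0$.

## IV. Limits on Optimizing Curtailment Profit

### A. Grid Search

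We first record the upper bound to be matched. It searches over $\alpha+\lambda$, following Minty's parametrization of a monotone relation [16]. The proof is in Appendix B.

**Proposition 1.** *For an aggregator with $k$ buses in any network, an outcome whose profit is an $\epsilon$-estimate can be found by solving at most $(3k/\epsilon+2)^k$ convex quadratic programs and as many linear programs.*

Each of these programs can be solved in polynomial time [17].

### B. A Lower Bound for a Single-Bus Aggregator

Our main theorem is proven in Appendix C.

**Theorem 1.** *Consider an aggregator with one bus.*

*(a) Deciding whether $\gamma^*>0$ is NP-complete, and it remains NP-hard on uniform instances.*

*(b) Suppose that, for some $0<\delta<1$, an $\epsilon$-estimate can be computed on uniform instances in time $\epsilon^{-(1-\delta)}\mathrm{poly}(n)$. Then CNF satisfiability can be decided in time $2^{(1-\delta^2)v}\mathrm{poly}(v,q)$, and SETH fails.*

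*(c) For infinitely many $n$, there is a uniform instance with $n$ buses in which the aggregator's LMP has $2^{\Omega(\sqrt n)}$ jumps on $[0,p^a]$.*

By (a), no polynomial-time algorithm approximates $\gamma^*$ within any multiplicative factor unless P = NP.

The reduction divides the price range into $2^v$ cells, one for each truth assignment. The supply dips below the break-even curve only in the cells of satisfying assignments. For (b), the dips must be nearly as deep as the cells are wide, which is why Lemma 1 follows $s_0$ to arbitrary order $D$.

The profitable curtailments in these instances are at most a fraction $u$ of the output, and $u\to0$ as the formula grows. A detection limit such as the 1% used in [1] therefore does not make the problem easier.

### C. A Lower Bound for Multi-Bus Aggregators

Each additional bus costs another factor of $1/\epsilon$. The proof is in Appendix D.

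**Theorem 2.** *Fix $k\ge1$ and $\delta>0$. Unless SETH fails, no algorithm computes an $\epsilon$-estimate for $k$-bus aggregators on arbitrary networks in time $\epsilon^{-(k-\delta)}$ times a polynomial in the input length.*

These instances use the full generality of (1). They have unequal reactances, buses with zero band and lines with fixed flow. We do not claim that their primal-dual pairs are unique.

## V. An Illustrative Example

The proof of [1, Theorem 3] bounds the number of jumps by asserting that a constraint released by growing curtailment never binds again. Two nested mirrors already violate this.

Take the circuit $\mathcal O_2$ from the proof of Lemma 3 below, with $h=1/4$, $e_1=1/4$ and $e_2=1/2$. Lemma 2 turns it into a uniform instance. As $\alpha$ grows, the outer mirror first draws more power from the inner one and then draws less.

| Curtailment $\alpha$ | Export of inner mirror | Line limit at its floor source | LMP |
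|---|---|---|---|
| $(0,1/4)$ | $\alpha$ | binding | 32.00 |
| $(1/4,1/2)$ | $\alpha$ | slack | 32.25 |
| $(1/2,3/4)$ | $1-\alpha$ | slack | 32.50 |
| $(3/4,1)$ | $1-\alpha$ | binding | 32.75 |

The aggregator's price is monotone, in agreement with [1, Lemma 2]. The dispatch behind that price retraces its steps.

## VI. Concluding Remarks

Under SETH, grid search has the best possible exponent for an aggregator at a fixed number of buses. For one bus, the difficulty needs neither unusual numerical data nor overlapping loops.

These are worst-case statements. The profits in our hard instances are small, as Proposition 1 shows they must be, so a monitor who only wants to detect large gains at a few buses can do so efficiently. We leave open the optimal exponent on cacti for $k\ge2$, and the complexity of the exact single-bus problem when the data are randomly perturbed.

## Appendix

### A. Proof of Lemma 1

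We define idealized circuits, show that uniform instances reproduce them, and then build the circuit we need.

A *circuit* is a cactus made of pentagons, possibly just a single vertex. Its vertices are called *junctions*, and one of them is the *terminal*. The junctions of each pentagon are labeled $1,\dots,5$ cyclically, and its lines are oriented in that order. Lines $34$ and $51$ are called *ties*.

A junction may hold *sources* of the following types. We use the same symbols for the one-junction circuits that hold them.

| Source | Offer $\kappa$ | Output range |
|---|---|---|
| $\mathcal P_0$ | 0 | $\mathbb R$ |
| $\mathcal P_1$ | 1 | $\mathbb R$ |
| floor $\mathcal F$ | 0 | $[0,\infty)$ |
| cap $\mathcal U_1$ | 0 | $(-\infty,1]$ |

A *state with export $y$* consists of line flows, source outputs and junction prices such that:

- flow is conserved when $y$ is withdrawn at the terminal;
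- ties carry no flow, and the flows around each pentagon sum to zero;
- the output $z$ of a source at a junction with price $\pi$ maximizes $(\pi-\kappa)z$ over its range;
- on each pentagon, $\pi_2-\pi_1=\pi_3-\pi_2=\pi_5-\pi_4$.

If $y_i$ is the net injection into a pentagon at its junction $i$, then lines $12$, $23$ and $45$ carry $y_1$, $-y_3$ and $y_4$. The flow conditions on the pentagon are therefore
$$
y_1+y_2+y_3=0,\qquad y_4+y_5=0,\qquad y_5=y_1-y_3. \tag{4}
$$

The *curve* of a circuit is the set of pairs (export, terminal price) of its states. The circuit is *simple* if each point of the curve comes from exactly one state. A state is *small* if its flows and outputs lie in $[-4,4]$ and its prices lie in $[-2,2]$.

**Lemma 2 (Realization).** *Let $Y\supset[0,1]$ be an open interval. Suppose that, for exports in $Y$, the terminal price of a simple circuit is a staircase in the export with no jump at $0$, and all states are small. Then there is a uniform instance of proportional size such that, for $\alpha\in Y$,*
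$$
\partial V(\alpha)=\{32+\pi:\ (\alpha,\pi)\text{ lies on the curve}\}.
$$

*Proof.* In our units, the line limits are $\pm100$ and the bands are $[-200,10]$. Make each junction a bus, and place the aggregator at the terminal. Make each source a leaf bus adjacent to its junction. Give each junction one further leaf, its *sink*.

Deleting all ties splits the network into *zones*. The two ties of a pentagon form a cut. We can therefore give each zone a level $\beta\in\{32,40\}$ so that every tie joins different levels and the terminal has level 32. In a zone of level $\beta$, junctions offer $\beta-8$, sinks offer $\beta+8$, and sources offer $\beta+\kappa$. These are the six permitted offers.

Define the base flow $f^0$ as follows.

- Each tie carries 100 from level 32 to level 40. The other pentagon lines carry 0.
- Each junction sends 90 to its sink.
- A source sends its junction $-100$ if it is a floor, $99$ if it is a cap, and $0$ otherwise.

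The two ties cancel around each pentagon, so $Hf^0=0$. Choose $p,d\ge0$ with $p-d=Bf^0$ and with generation at least 1 at the terminal.

A feasible flow and prices $\lambda$ are optimal in (1) exactly when two conditions hold. First, a bus with $\lambda_i>c_i$ is at the top of its band, and one with $\lambda_i<c_i$ is at the bottom. Second, there is a number $\nu$ for each pentagon such that a line from $i$ to $j$ is at its upper limit if
$$
\mu_{ij}=\lambda_j-\lambda_i-\nu
$$
is positive, and at its lower limit if $\mu_{ij}$ is negative. For a line on no cycle, $\nu$ is omitted.

Take a state with export $\alpha\in Y$. Add its flows and outputs to $f^0$, and send 10 more units from each junction to its sink. Set $\lambda=\beta+\pi$ at junctions and $\lambda=c$ at leaves. Let $\nu$ be the common price difference on each pentagon, so that $|\nu|=|\pi_3-\pi_1|/2\le2$. We check feasibility and optimality.

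- Every junction has $\Delta p=10$ and a price strictly above its offer. Every leaf is strictly inside its band.
- Every sink line carries 100 and has $\mu=8-\pi>0$.
- A source line has $\mu=\pi-\kappa$. It reaches a limit exactly when the output reaches the corresponding end of its range. Its optimality condition is therefore the source condition of the state.
- Pentagon lines other than ties are uncongested and have $\mu=0$.
- On a tie, $\mu$ differs from the level difference $\pm8$ by at most $4+2$. It is thus nonzero, with the sign required by the base flow.

Hence $32+\pi\in\partial V(\alpha)$. The flat parts of the staircase now determine all slopes of $V$ on $Y$, which gives the stated equality.

It remains to prove uniqueness when $\alpha$ is not a jump. The optimal primal-dual pairs form a convex set. At any such pair close enough to ours, our slack constraints remain slack and our nonzero multipliers remain nonzero. So the junctions, sink lines and ties stay at their limits, leaf prices equal leaf offers, and the other pentagon lines have $\mu=0$. The pair therefore comes from a state with export $\alpha$ by the formulas above. There is only one such state. A convex set with an isolated point is a singleton. ∎

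We next assemble some components. To *attach* a circuit at a junction is to identify its terminal with that junction.

*Levers.* Given circuits $\mathcal A$ and $\mathcal C$, use a new pentagon in one of two ways.

- $\mathsf S_2(\mathcal A,\mathcal C)$ has terminal 3, with $\mathcal A$ attached at 1, $\mathcal C$ at 5 and $\mathcal P_0$ at 4.
- $\mathsf S_{1/2}(\mathcal A,\mathcal C)$ has terminal 5, with $\mathcal A$ attached at 4, $\mathcal C$ at 3 and $\mathcal P_0$ at 1.

By (4) and the price condition, $\mathsf S_r(\mathcal A,\mathcal C)$ exports $y$ exactly when $\mathcal A$ exports $y$ and $\mathcal C$ exports $ry$. Its terminal price is $\pi_{\mathcal A}+r\pi_{\mathcal C}$. It is simple if both parts are simple and, for each $y$, at most one part admits more than one price.

Define
$$
\mathcal A\oplus\mathcal C=\mathsf S_2\big(\mathcal A,\mathsf S_{1/2}(\mathcal P_0,\mathcal C)\big).
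$$
Here both parts export $y$ and their prices add. The new flows and outputs have absolute value at most $2|y|$. No new price exceeds $\max(|\pi_{\mathcal A}|,|\pi_{\mathcal C}|,|\pi_{\mathcal A}+\pi_{\mathcal C}|)$ in absolute value.

*Precise offers and caps.* For a noninteger dyadic $b\in(0,2)$ and a power of two $w<1$, define recursively
$$
\mathcal P_b=\mathsf S_{1/2}\big(\mathcal P_{\lfloor b\rfloor},\mathcal P_{2(b-\lfloor b\rfloor)}\big),\qquad
\mathcal U_w=\mathsf S_2(\mathcal P_0,\mathcal U_{2w}).
$$
Both are simple and use one pentagon per binary digit.

The curve of $\mathcal P_b$ is $\pi=b$. Along its recursion, exports halve and prices stay in $[0,2)$, so its state is small when $|y|\le4$.

The curve of $\mathcal U_w$ is given by $y\le w$, $\pi\ge0$ and $(w-y)\pi=0$. Along its recursion, exports double and prices halve, so its state is small when $|y|\le w$ and $\pi\le2$.

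**Lemma 3 (Virtual generators).** *Let $e_0\ge0$ and $e_1,\dots,e_m,h>0$ be multiples of $2^{-N}$, where $N\ge1$. Suppose that $h$ is a power of two, $2^mh\le1$, $\sum_{i=0}^me_i\le1$, and $e_i>e_1+\dots+e_{i-1}$ for $i\ge1$. There is a simple circuit with $O(N^2)$ pentagons whose curve is the supply curve of $2^m$ generators, each with range $[0,h]$, with offers*
$$
e_0+\sum_{i\in I}e_i,\qquad I\subseteq\{1,\dots,m\}.
$$
*Its states with terminal price in $[0,1]$ are small.*

*Proof.* Let $T_i$ be the set of subset sums of $e_1,\dots,e_i$. We construct simple circuits $\mathcal O_i$ whose price is a staircase in $y\in\mathbb R$ with levels $T_i$ and jumps at $h,2h,\dots,(2^i-1)h$. Start with $\mathcal O_0=\mathcal P_0$.

For $i\ge1$, put $w=2^{i-1}h$, $a=\max T_{i-1}$ and $b=a+e_i>2a$. The *mirror* $\mathcal O_i$ is a pentagon with terminal 2. Attach $\mathcal U_w$ at 1, $\mathcal F\oplus\mathcal P_b$ at 3, $\mathcal P_0$ at 4 and $\mathcal O_{i-1}$ at 5.

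Let $\mathcal O_{i-1}$ export $z$ at price $\pi'\in[0,a]$. The remaining conditions for a state with export $y$ and terminal price $\pi$ are
$$
y=y_1+y_3,\qquad z=y_1-y_3,\qquad y_1\le w,\qquad y_3\ge0,\qquad \pi'\le\pi\le b-\pi',
$$
with $\pi=\pi'$ if $y_1<w$, and $\pi=b-\pi'$ if $y_3>0$. Since $b>2a$, these two equalities cannot both hold. There are thus three cases.

- If $y<w$, then $y_3=0$, $z=y$ and $\pi=\pi'$.
- If $y>w$, then $y_1=w$, $z=2w-y$ and $\pi=b-\pi'$.
- If $y=w$, then $y_3=0$, $z=w$, $\pi'=a$ and $\pi\in[a,b-a]$.

In each case $(y,\pi)$ determines the state. Complementing subsets gives $a-T_{i-1}=T_{i-1}$, so $b-T_{i-1}=e_i+T_{i-1}$. Hence $\mathcal O_i$ has the required curve.

The desired circuit is
$$
\big((\mathcal O_m\oplus\mathcal P_{e_0})\oplus\mathcal F\big)\oplus\mathcal U_{2^mh}.
$$
The added parts shift the levels by $e_0$ and restrict the export to $[0,2^mh]$. The circuit is simple because $\mathcal O_m$ has no jump at either end of this interval. There are $m\le N$ mirrors, and each needs $O(N)$ pentagons.

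Suppose the terminal price lies in $[0,1]$. The price of $\mathcal O_m\oplus\mathcal P_{e_0}$ also lies there, so the final floor and cap have prices in $[-1,1]$. A mirror with export in $[0,2w]$ has $y_1,y_3,z\in[0,w]$, and the terminal prices of all its parts lie in $[-1,1]$. By downward induction on $i$ and the bounds preceding the lemma, the state is small. ∎

*Proof of Lemma 1.* Let $\bar x$ be $x$ truncated to $L$ binary digits, and put
$$
\rho(x)=1+\sum_{j=2}^D j(-u\bar x)^{j-1}+\xi(x).
$$
Without $\xi$ and without the truncation, $u\int_0^x\rho$ would be the Taylor polynomial of $s_0$ of degree $D$. Its error is at most $u^{D+1}\le u2^{-L}$. The truncation changes $\rho$ by at most $2^{-L}$, because $\sum_{j\ge2}j(j-1)u^{j-1}\le1$. Therefore
$$
\Big|u\int_0^x\rho-s_0(x)-u\int_0^x\xi\Big|\le\tau. \tag{5}
$$

Expanding $\bar x^{j-1}$ in the digits of $x$ gives $L^{j-1}$ cube indicators, with positive dyadic coefficients that sum to less than 1. Since $\sum_{j\ge2}ju^{j-1}\le1/2$, the function $\rho-1$ is a combination of polynomially many cube indicators with total absolute coefficient at most 1. In particular, $0\le\rho\le2$.

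Replace each negative term $-a\mathbf 1_Q$ by $-a+a\mathbf 1_{[0,1)\setminus Q}$. The constant term of $\rho$ stays nonnegative. The complement of $Q$ is a disjoint union of cubes, one for each choice of the first prescribed digit that fails. Finally, expand every coefficient in binary. We obtain
$$
\rho=\sum_i b_i\mathbf 1_{Q'_i},
$$
with polynomially many cubes $Q_i'$ and powers of two $b_i\le1$.

Let $L'\ge L$ be the least integer such that these cubes depend only on the first $L'$ digits. Choose distinct dyadic offsets $o_i\in(0,2^{-L'})$ of polynomial length. For each interval $[x',x'+2^{-L'})\subseteq Q_i'$ with $x'$ a multiple of $2^{-L'}$, introduce a virtual generator with capacity $ub_i2^{-L'}$ and offer $32u(x'+o_i)$. For fixed $i$, Lemma 3 provides all these generators in one circuit of polynomial size. Its increments are $32u2^{-j}$, in increasing order, for the free digits $j\le L'$ of $Q_i'$.

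Attach all these circuits to one terminal, together with $\mathcal U_{2\tau}$ and $\mathcal F\oplus\mathcal P_{32u}$. The last two parts confine the terminal price to $[0,32u]$. The virtual offers are distinct and lie strictly inside this interval. So at each price at most one part admits more than one export, and the circuit is simple. For $-2\tau<y<2$, the cap exports a quantity in $[-2\tau,2\tau]$ and the last part exports less than 2. All these states are therefore small, and Lemma 2 applies.

Let $s(x)$ be $2\tau$ plus the supply of the virtual generators at price $32ux$. Then $s(0)=2\tau$, $s(1)\le2\tau+2u<1$, and the LMPs are as stated. The staircase $s-2\tau$ agrees with $u\int_0^x\rho$ at multiples of $2^{-L'}$. Between consecutive multiples both are nondecreasing and grow by at most $2u2^{-L'}\le\tau$. Together with (5), this gives (3). ∎

### B. Proof of Proposition 1

Choose units so that $\max_ip_i^a=1$ and $\Lambda=1$. For $z\in\mathbb R^k$, let $\alpha(z)$ minimize $V(\alpha)+\frac12\|\alpha-z\|^2$ over $0\le\alpha\le p^a$. This is a convex quadratic program in $(\alpha,f)$. Put $w(z)=z-\alpha(z)$.

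Optimality gives $w(z)=\lambda+\omega$, where $\lambda\in\partial V(\alpha(z))$ and $\omega$ is an outer normal to the box at $\alpha(z)$. Since $p^a$ lies in the box, $\omega^T(p^a-\alpha(z))\le0$. The best outcome with curtailment $\alpha(z)$, which a linear program finds, thus has revenue at least $w(z)^T(p^a-\alpha(z))$.

Let $(\alpha^*,\lambda^*)$ be optimal, and put $z^*=\alpha^*+\lambda^*\in[-1,2]^k$. A grid of spacing $\epsilon/k$ contains a point $z$ with $\|z-z^*\|\le\epsilon/(2\sqrt k)$. The vectors $\alpha(z)-\alpha^*$ and $w(z)-\lambda^*$ sum to $z-z^*$. Their inner product is nonnegative by monotonicity of subgradients, so each has norm at most $\epsilon/(2\sqrt k)$. Consequently,
$$
w(z)^T(p^a-\alpha(z))-\lambda^{*T}(p^a-\alpha^*)
=(w(z)-\lambda^*)^T(p^a-\alpha(z))-\lambda^{*T}(\alpha(z)-\alpha^*)\ge-\epsilon .
$$
Since $\Lambda\sum_ip_i^a\ge1$, the best grid point gives an $\epsilon$-estimate. ∎

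### C. Proof of Theorem 1

Take a CNF formula with $v$ variables and $q$ clauses, none of them tautological. Read the first $v$ binary digits of $x$ as an assignment, and let $W(x)$ be the number of clauses it violates. Then $W$ is a sum of $q$ cube indicators.

Let $\psi(x)$ be the distance from $x$ to the nearest multiple of $2^{-v}$. Its derivative is $1$ or $-1$ according to digit $v+1$. Let $\eta$ be the largest power of two not exceeding $1/(4q+4)$, and put
$$
\xi=\eta\,\psi'\,(W-1).
$$
This is a combination of $2(q+1)$ cube indicators with coefficients $\pm\eta$. Since $\psi$ vanishes wherever $W$ changes,
$$
\int_0^x\xi=\eta\,\psi(x)\,(W(x)-1).
$$
Apply Lemma 1 with $2^{-L}=\eta2^{-v-5}$, so that $u\eta2^{-v-1}=8\tau$.

If the formula is unsatisfiable, then $W\ge1$, and (3) gives $s\ge s_0$. Every outcome has $\alpha\ge s_0(x)$, including those at $x=0$, where $s_0=0$. By (2), $\gamma^*=0$.

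If the formula is satisfiable, let $x$ be the midpoint of the cell of a satisfying assignment. Then (3) gives $s(x)\le s_0(x)-8\tau+4\tau$. By (2), $\gamma^*\ge128\tau$.

*(a)* Taking $D=1$ proves NP-hardness. For membership in NP, note that revenue is linear between jumps. The optimum is therefore attained at $0$, at $p^a$ or at a jump. Each of these is the $\alpha$-coordinate of a vertex of the feasible polytope in $(\alpha,f)$, so it has polynomial length. Given this value, a linear program finds the largest LMP and verifies the profit.

*(b)* Fix $D\ge1/\delta$ and take $\epsilon=\tau$. An $\epsilon$-estimate has error at most $33\tau$, so it separates the two cases. The network has size $\mathrm{poly}(v,q)$, and
$$
1/\tau\le2^{L(1+1/D)+5}\le2^{(1+\delta)v}\,\mathrm{poly}(q).
$$
Raising this to the power $1-\delta$ gives the stated running time.

*(c)* Apply Lemma 1 with $D=1$ and $\xi=0$. Then $\rho=1$, and the construction uses Lemma 3 once, with $m=L$ and $N=O(L)$. The instance has $O(L^2)$ buses and at least $2^L$ jumps. ∎

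### D. Proof of Theorem 2

We construct a convex cost function, realize it by a network, and then bound its profit.

*The cost function.* Pad a CNF formula so that it has $k$ blocks of $v$ variables, and put $\ell=2^{-v}$. The first $v$ digits of $x_j$ give an assignment to block $j$.

Let $\phi$ be the $\ell$-periodic, continuously differentiable function with $\phi(0)=\phi'(0)=0$ and with $\phi''=1,-1,-1,1$ on the four quarters of a period. Then
$$
\phi\ge0,\qquad \phi(\ell/2)=\ell^2/16,\qquad |\phi'|\le\ell/4,\qquad (\phi')^2\le2\phi. \tag{6}
$$
For a clause $C$, let $g_{C,j}(x_j)=\phi(x_j)$ if the assignment to block $j$ makes a literal of $C$ true, and let $g_{C,j}(x_j)=0$ otherwise. Thus $g_{C,j}=(1-\mathbf 1_Q)\phi$ for a cube $Q$, and $g_{C,j}''$ is a signed sum of eight cube indicators.

Apply Lemma 1 to each $\xi=-g_{C,j}''/16$, using the least $L$ with $2^L\ge2^{21}k^3/\ell^2$. Put $\zeta=u\ell/16$. Then
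$$
\tau\le2^{-16}\zeta\ell/k^3. \tag{7}
$$
We may assume that $v$ is large enough that $u\le1/(16k)$.

Let $s_{C,j}$ be the resulting staircase. Let $V_{C,j}$ be the resulting cost function, restricted to $[-\tau,3/2]$ and shifted to vanish at 0. Put $V_C(\alpha)=\sum_jV_{C,j}(\alpha_j)$, and let $V$ be the largest convex function below all the $V_C$.

Each $V_C$ is the value function of a linear program over a polytope of polynomial size. The same is then true of $V$, by the usual description of the convex hull of a union [18]: take one copy of each system, multiply its right-hand side by a weight $t_C\ge0$, require $\sum_Ct_C=1$, and add the curtailments and costs of the copies.

The function $V$ is finite on $[-\tau,3/2]^k$. Every $V_C$ is at least $32\sum_j\alpha_j$, with equality near 0, so $\partial V(0)=\{(32,\dots,32)\}$. We set $p_j^a=1$ for all $j$.

*The network.* Add slack variables, a cost variable $z_0$ and copies of the $\alpha_j$. After translating by an optimal solution at $\alpha=0$, the program reads
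$$
V(\alpha)=\min\{z_0:\ Mz=(\alpha,0),\ \underline z\le z\le\overline z\},\qquad \underline z\le0\le\overline z,
$$
with finite bounds of polynomial length.

Recall that $Hf=0$ says that each flow is a difference of bus angles $\theta$ divided by the reactance. Take $p=d$. Unless specified otherwise, offers are zero, reactances are 1, and limits and bands are wide enough never to bind.

1. Create a reference bus $o$ with $\theta_o=0$, and buses $i^+,i^-$ for each variable. Join $i^+$ to $o$ by a line with limits $[\underline z_i,\overline z_i]$. Its flow $\theta_{i^+}$ represents $z_i$.
2. Add the equations $\theta_{i^+}+\theta_{i^-}=0$. Use them to write every row of $Mz$ with positive coefficients.
3. For each equation, create a bus with zero band. Join it to each bus occurring in the equation, with reactance equal to the reciprocal of the coefficient. Also join it to $o$ by a line whose flow is fixed at zero. Its angle is then zero, and its power balance enforces the equation. The $k$ buses with right-hand sides $\alpha_j$ belong to the aggregator.
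4. Create a bus with offer 1. Join it to $o$ by an ordinary line, and to $0^+$ by a line whose flow is fixed at zero. Its redispatch equals $z_0$.

The value of (1) on this network is exactly $V(\alpha)$.

*The outcomes.* Write $\lambda_j=32(1+ux_j)$, and let $\Pi_C(x)=V_C^*(\lambda)/(32u)$, where the star denotes the convex conjugate. Put $\Pi=\max_C\Pi_C$. Since $V^*=\max_CV_C^*$, we have $\lambda\in\partial V(\alpha)$ exactly when $\alpha\in\partial\Pi(x)$. This set is the convex hull of the sets $\partial\Pi_C(x)$ over the maximizing clauses $C$.

If $x_j<0$, every such subgradient has $\alpha_j=-\tau$. If $x_j>1$, it has $\alpha_j=3/2$. Hence all outcomes have $x\in[0,1]^k$, and $\Lambda=33$ is valid.

On $[0,1]^k$ we have $\Pi_C(x)=\sum_j\int_0^{x_j}s_{C,j}$. Put $E(x)=\sum_j\int_0^{x_j}s_0$. By (3),
$$
0\le s_{C,j}-s_0+\frac u{16}g_{C,j}'\le4\tau,\qquad
0\le\Pi_C(x)-E(x)+\frac u{16}\sum_jg_{C,j}(x_j)\le4k\tau. \tag{8}
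$$
By (2), the profit of an outcome is
$$
\gamma=32\sum_j(1+ux_j)\big(s_0(x_j)-\alpha_j\big). \tag{9}
$$

*Unsatisfiable formulas.* At every $x$, some clause has $\sum_jg_{C,j}(x_j)=0$, so $\Pi(x)\ge E(x)$. By (8), a maximizing clause satisfies $\frac u{16}g_{C,j}(x_j)\le4k\tau$ for each $j$. Then (6) and (7) give
$$
\frac u{16}\,|g_{C,j}'(x_j)|\le\sqrt{8k\tau\zeta/\ell}\le\frac{\zeta}{90k}.
$$
Thus every outcome has $\alpha_j\ge s_0(x_j)-\zeta/(90k)$. For $x_j>0$ this follows from (8), and for $x_j=0$ it follows from $\alpha_j\ge0$. By (9), $\gamma^*\le33\zeta/90<\zeta/2$.

*Satisfiable formulas.* Consider the $k$-dimensional cell of a satisfying assignment. At its lowest corner, $\Pi-E\ge0$. At its center, every clause has $\sum_jg_{C,j}\ge\ell^2/16$, so
$$
\Pi-E\le-\zeta\ell/16+4k\tau\le-\zeta\ell/32 .
$$
The center is reached from the corner by adding $\ell/2$ to every coordinate. At some point $x$ strictly between them, the derivative of $\Pi-E$ along $(1,\dots,1)$ therefore exists and is at most $-\zeta/16$.

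Take any $\alpha\in\partial\Pi(x)$. Its coordinates are convex combinations of values of the $s_{C,j}$, so it lies in $[0,1]^k$ and defines an outcome. It satisfies
$$
\sum_j\big(s_0(x_j)-\alpha_j\big)\ge\zeta/16,\qquad |s_0(x_j)-\alpha_j|\le\zeta/4+4\tau\le\zeta/2 .
$$
By (9), $\gamma^*\ge32(\zeta/16-ku\zeta/2)\ge\zeta$.

*Running time.* An $\epsilon$-estimate with $\epsilon=\zeta/(200k)$ separates the two cases. For fixed $k$ and $D$, the instance has polynomial length and $1/\epsilon=O(2^{v(1+2/D)})$. We may assume $\delta<1$. Fix $D>2k/\delta$, so that $(k-\delta)(1+2/D)<k$. An algorithm with exponent $k-\delta$ would then decide formulas with $kv$ variables in time $2^{(1-\delta')kv}\mathrm{poly}(v,q)$ for some $\delta'>0$, contradicting SETH. ∎
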